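\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\res}{\operatorname{res}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sS}{\mathsf S}
\newcommand{\sP}{\mathsf P}

\title{A Sharp Accuracy Threshold for Block Plug-and-Play\\ with a Non-conservative Denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block plug-and-play methods update one block of a non-convex model with a learned denoiser and the other blocks with proximal steps. Their convergence theory asks the denoiser to be a gradient field, or close to one. We determine the accuracy that can be reached with a given Lipschitz denoiser. Let $\eta$ be its uniform distance from the gradient fields. We consider objectives that are bounded below, whose coupling has a Lipschitz gradient, and that satisfy the usual step-size condition on the denoised block. Suppose that the denoiser grows with slope less than one, or is a gradient-step denoiser with a potential bounded below. Then an inertial block algorithm that is given $\eta$ reaches fixed-point residual $\eta+\delta$, and stationarity residual $\delta$ in the other blocks, in $O(\delta^{-2})$ iterations, whatever the dimension of those blocks. Conversely, for every Lipschitz denoiser and every $\epsilon<\eta$, reaching fixed-point residual $\epsilon$ and a fixed small stationarity residual takes, in the worst case, a number of evaluations exponential in that dimension. This holds for all randomised algorithms, on two-block problems that have exact equilibria and dimension-independent constants. With an inverse-polynomial stationarity tolerance, the task is PPAD-hard already for quadratic couplings with box and simplex constraints. The lower bounds use a single copy of the denoiser, and they include firmly nonexpansive contractions of the plane.
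\end{abstract}

\section{Introduction}

Many models in image restoration split their unknowns into blocks. A representative example combines a dictionary $D$, coefficients $X$, a latent image $I$ and a copy $Z$ of that image:
\begin{equation}\label{eq:dict}
\min_{D,X,I,Z}\ \tfrac12\|BI-I_{\rm obs}\|^2+\tfrac\lambda2\|DX-I\|^2+\tfrac\beta2\|Z-I\|^2+\theta_D(D)+\theta_X(X)+\theta_Z(Z).
\end{equation}
Huang, Wu, Cheng, Zeng, Sch\"onlieb and Aviles-Rivero \cite{Huang} solve this model by their inertial block proximal linearised minimisation (iBPLM) algorithm. In its plug-and-play (PnP) version, a neural network replaces the proximal step for $Z$. Their analysis needs this network to be the gradient of a convex potential, so that the scheme still minimises something.

Most denoisers are not gradient fields \cite{Reehorst}. For convex data terms this does little harm, because nonexpansiveness can replace the potential \cite{Pesquet,Ryu}. For non-convex block models, it has remained unclear whether the potential is a convenience of the analysis or a real requirement, and how much accuracy is lost without it.

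To make the question precise, let $x=(x_1,\dots,x_p)$ with $x_1\in\R^n$. Let $h$ be a smooth coupling, let $\theta_2,\dots,\theta_p$ be regularisers, and let $\D:\R^n\to\R^n$ be a denoiser used with step size $\gamma>0$. Put
\begin{equation}\label{eq:res}
\begin{aligned}
\res_1(x)&=\|x_1-\D(x_1-\gamma\nabla_1h(x))\|,\\
\res_2(x)&=\operatorname{dist}\bigl(0,\ \nabla_{>1}h(x)+\partial\theta_2(x_2)\times\dots\times\partial\theta_p(x_p)\bigr).
\end{aligned}
\end{equation}
We call $x$ an \emph{$(\epsilon,\delta)$-equilibrium} if $\res_1(x)\le\epsilon$ and $\res_2(x)\le\delta$. Fixed points of block PnP schemes are $(0,0)$-equilibria, which we call exact. The answer is governed by the \emph{circulation defect}
\begin{equation}\label{eq:eta}
\eta(\D)=\sup_{c}\ \frac{1}{\len(c)}\oint\langle\D(c),dc\rangle\ \in[0,\infty],
\end{equation}
where $c$ ranges over the non-constant closed Lipschitz curves in $\R^n$. This number equals the uniform distance from $\D$ to the gradient fields (Lemma~\ref{lem:potential}).

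\medskip\noindent\textbf{Contributions.} Fix a Lipschitz denoiser $\D$. We consider problems that are bounded below, have a jointly Lipschitz $\nabla h$, and satisfy $\gamma L_1<1$, where $L_1$ is the Lipschitz constant of $\nabla_1h$ in $x_1$. On this class, $\eta(\D)$ separates dimension-free complexity from exponential complexity.
\begin{itemize}
\item \emph{Above the threshold.} Suppose that $\eta(\D)<\infty$ and that $\D$ satisfies a growth condition (Assumption~\ref{as:den}). A variant of iBPLM that is given $\eta(\D)$ finds an $(\eta(\D)+\delta,\delta)$-equilibrium in $O(\delta^{-2})$ iterations. It allows every mixture of Jacobi and Gauss--Seidel updates, and inertia bounded below $1/2$. The denoiser need not be monotone or nonexpansive (Theorem~\ref{thm:upper}).
\item \emph{Below the threshold.} For every $\epsilon<\eta(\D)$ there is $\delta>0$ such that every randomised algorithm needs $2^{\Omega(\dim x_2)}$ evaluations of $h$ and $\nabla h$, in the worst case, to find an $(\epsilon,\delta)$-equilibrium. The hard problems are unconstrained, have two blocks and have exact equilibria. Their constants depend on $\D$, $\gamma$ and $\epsilon$, but not on $\dim x_2$ (Theorem~\ref{thm:query}).
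\item \emph{Explicit models.} For every $\epsilon<\eta(\D)$ and inverse-polynomial $\delta$, the task is PPAD-hard when $h$ is quadratic and the other blocks are constrained to a box and to simplices (Theorem~\ref{thm:ppad}).
\end{itemize}
Thus, among denoisers that satisfy the growth condition, arbitrarily accurate equilibria can be computed with polynomially many evaluations on the whole class if and only if $\D$ is a gradient field.

The obstruction is caused by the presence of several blocks. Let $J$ be the rotation of $\R^2$ by a right angle, let $\Pi$ be the projection onto the unit disc, and put
\[
\D(z)=\tfrac14z+aJ\Pi(z),\qquad 0<a\le\tfrac14 .
\]
This map is firmly nonexpansive and $\frac12$-Lipschitz. With one block and $\gamma L_1<1$, its PnP iteration is a contraction for every $h$, convex or not. However, $\eta(\D)=a$: the unit circle gives the lower bound, and comparison with the gradient field $z/4$ gives the upper bound. Once a second block is present, no residual below $a$ can be guaranteed efficiently.

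The mechanism is as follows. A loop with positive circulation performs work on every lap. We couple such a loop to a clock in the second block. The denoiser then pushes the state along an exponentially long hidden track on which the main part of the coupling is flat, and equilibria occur only at the ends of tracks.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} presents and analyses the algorithm. Section~\ref{sec:hard} proves the two lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Block and Inertial Algorithms}
Proximal alternating linearised minimisation \cite{PALM} and its inertial version \cite{iPALM} are analysed through the decrease of a potential. Xu \cite{Xu} used a weight matrix to mix Jacobi and Gauss--Seidel updates, and iBPLM \cite{Huang} combines such weights with inertia. We keep the iBPLM update for the proximal blocks and change only the update of the denoised block. Unlike \cite{Huang}, we assume that $\nabla h$ is jointly Lipschitz.

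\subsection{Plug-and-Play Algorithms}
PnP methods were introduced in \cite{Venkat}. Gradient-step denoisers \cite{Cohen,HuraultGS} are conservative by construction, and they are proximal maps when their residual is a contraction \cite{HuraultProx}. The closest upper bound to ours is that of Gan et al.\ \cite{Gan}. They analyse block PnP with denoisers that approximate minimum mean squared error (MMSE) estimators, and bound the squared gradient norm by $C_1/k$ plus a multiple of the squared approximation error. Mismatched denoisers in the single-block case are studied in \cite{XuLiTang}. In game theory, learning dynamics in near-potential games have a similar error floor \cite{Candogan}. These works give upper bounds for particular methods. We identify the exact floor, in the residual \eqref{eq:res}, for all efficient methods. Table~\ref{tab} summarises the comparison.

\begin{table}[h]
\centering\small
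\caption{Settings and conclusions of PnP analyses.}\label{tab}
\begin{tabular}{l|llll}
\hline
Work & Coupling & Denoiser & Guarantee & Lower bound\\ \hline
\cite{Pesquet} & convex & firmly nonexpansive & fixed point & no\\
\cite{HuraultProx} & non-convex & proximal & critical point & no\\
\cite{Huang} & non-convex, blocks & proximal & critical point & no\\
\cite{Gan} & non-convex, blocks & near MMSE & error floor & no\\
This paper & non-convex, blocks & Lipschitz, Assumption~\ref{as:den} & floor $\eta(\D)$ & matching\\ \hline
\end{tabular}
\end{table}

\subsection{Complexity of Equilibrium Problems}
Hiding a long path inside a vector field goes back to Hirsch, Papadimitriou and Vavasis \cite{HPV}, and underlies the class PPAD \cite{Papadimitriou,DGP}. Rubinstein \cite{Rubinstein} used error-correcting codes to obtain hardness at constant Euclidean accuracy. Paths made of a valley and a ridge appear in hardness proofs for gradient fields \cite{HY,FGHS}. There the accuracy must be exponentially small, because the potential decreases along the path. We borrow all of these ideas.

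Recently, min-max problems on a box were shown to be PPAD-hard \cite{BC} and to need exponentially many queries \cite{BCCH}. In those results, as in \cite{HPV}, the departure from a gradient field involves a growing number of coordinates and is part of the instance. Here it is a prescribed, known map of fixed dimension, and only the gradient part depends on the instance.

\section{Proposed Method}\label{sec:method}

\textbf{Notation.} Norms are Euclidean, $a_+=\max\{a,0\}$, and $\partial$ is the limiting subdifferential. We write $\theta(x_{>1})=\sum_{i\ge2}\theta_i(x_i)$. Throughout the paper, $\D$ is $\ell$-Lipschitz and $\eta=\eta(\D)$.

\begin{assumption}\label{as:prob}
The gradient $\nabla h$ is $L$-Lipschitz, each map $\nabla_1h(\cdot,x_{>1})$ is $L_1$-Lipschitz, and $\gamma L_1<1$. Each $\theta_i$ is proper, lower semicontinuous and bounded below, and $h+\theta$ is bounded below.
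\end{assumption}

\begin{assumption}\label{as:den}
Either $\|\D(z)\|\le c_1\|z\|+c_2$ for all $z$, with $c_1<1$, or $\D=\mathrm{Id}-\nabla g_0$ with $g_0$ bounded below.
\end{assumption}

Assumption~\ref{as:den} covers contractions and all denoisers whose output is clipped to the pixel range. It is used only in this section.

\subsection{An Approximate Potential}
The following construction adapts Rockafellar's potential for cyclically monotone maps \cite{Rockafellar}. It is also a form of Ma\~n\'e's action potential \cite{Mane}.

\begin{lemma}\label{lem:potential}
We have $\eta=\inf_{\psi\in C^1}\sup_z\|\D(z)-\nabla\psi(z)\|$, and $\eta=0$ if and only if $\D$ is a gradient field. If $\eta<\infty$, there is $g:\R^n\to\R$ with $g(0)=0$ such that, for all $z,z'$,
\begin{equation}\label{eq:g}
g(z')-g(z)\le\langle z-\D(z),z'-z\rangle+\eta\|z'-z\|+\tfrac{1+\ell}2\|z'-z\|^2 .
\end{equation}
Under Assumption~\ref{as:den}, this function is bounded below.
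\end{lemma}

\begin{proof}
Gradient fields have no circulation, so $\eta$ is at most the infimum. Suppose that $\eta<\infty$. Define the cost of a Lipschitz path $c$ as
\[
\int\langle c-\D(c),dc\rangle+\eta\len(c).
\]
Closed paths have non-negative cost by \eqref{eq:eta}. Let $g(z)$ be the infimum of the costs of paths from $0$ to $z$. Closing such paths with a segment shows that $g$ is finite, and $g(0)=0$. Appending a segment gives
\begin{equation}\label{eq:seg}
g(z')-g(z)\le\text{cost of the segment from $z$ to $z'$},
\end{equation}
which implies \eqref{eq:g}.

Hence $g$ is locally Lipschitz, and $\psi_0=\frac12\|\cdot\|^2-g$ satisfies $\|\nabla\psi_0-\D\|\le\eta$ almost everywhere. Mollifying $\psi_0$ at radius $r$ gives a smooth $\psi$ with $\|\nabla\psi-\D\|\le\eta+\ell r$. This proves the formula for $\eta$. If $\eta=0$, then \eqref{eq:g}, applied in both directions, shows that $\nabla\psi_0=\D$ everywhere.

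In the first case of Assumption~\ref{as:den}, inequality \eqref{eq:seg} with $z'=0$ gives
\[
g(z)\ge\tfrac{1-c_1}2\|z\|^2-(c_2+\eta)\|z\|.
\]
In the second case $g=g_0-g_0(0)$.
\end{proof}

\subsection{Thresholded PnP-iBPLM Algorithm}
Algorithm~\ref{alg} carries the input $z$ of the denoiser as a variable. It moves $z$ only to the extent that the residual exceeds a threshold $\bar\eta$. Each iteration calls the denoiser once.

\begin{algorithm}[h]
\caption{Thresholded PnP-iBPLM}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialisation:} Choose $\bar\eta\ge0$, $\tau>0$, $\bar\alpha<\frac12$, weights $w_{ij}\in[0,1]$ with $w_{ij}=1$ for $j\ge i$, and $x^0$ with $\theta(x^0_{>1})<\infty$. Set $x^{-1}=x^0$ and $z^0=x_1^0-\gamma\nabla_1h(x^0)$.
\FOR{$k=0,1,2,\dots$}
\STATE $x_1^{k+1}=z^k+\gamma\nabla_1h(x^k)$ and $r^k=x_1^{k+1}-\D(z^k)$.
\STATE $z^{k+1}=z^k-\frac\tau\gamma\bigl(1-\bar\eta/\|r^k\|\bigr)_+r^k$, with $z^{k+1}=z^k$ if $r^k=0$.
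\FOR{$i=2,\dots,p$}
\STATE Choose $\alpha_i^k\in[0,\bar\alpha]$ and set $\hat x_i^k=x_i^k+\alpha_i^k(x_i^k-x_i^{k-1})$.
\STATE Set $x_j^{k,i}=(1-w_{ij})x_j^{k+1}+w_{ij}x_j^k$ for $j\ne i$, and $G_i^k=\nabla_ih(\hat x_i^k,x_{\ne i}^{k,i})$.
\STATE Choose $x_i^{k+1}\in\operatorname{Prox}_{\tau\theta_i}(\hat x_i^k-\tau G_i^k)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In this subsection, $K$ denotes constants bounded by a fixed polynomial in $L$, $\ell$, $p$, $\gamma$, $\gamma^{-1}$, $(1-\gamma L_1)^{-1}$ and $(1-2\bar\alpha)^{-1}$. With $g$ as in Lemma~\ref{lem:potential}, put
\[
E_0=(h+\theta)(x^0)-\inf(h+\theta)+\gamma^{-1}\bigl(g(z^0)-\inf g\bigr).
\]
By \eqref{eq:g}, $g(z^0)-\inf g$ is at most $1+\|z^0\|^2$ times a constant that depends only on $\D$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:prob} and~\ref{as:den} hold and that $\eta\le\bar\eta<\infty$. There is $\tau_0\ge1/K$ such that, for $0<\tau\le\tau_0$, the iterates of Algorithm~\ref{alg} satisfy
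\begin{equation}\label{eq:rate}
\sum_{k\ge1}\Bigl[\bigl(\res_1(x^k)-\bar\eta\bigr)_+^2+\res_2(x^k)^2\Bigr]\le\frac{KE_0}{\tau}.
\end{equation}
In particular, some $x^k$ with $k\le1+KE_0/(\tau\delta^2)$ is an $(\bar\eta+\delta,\delta)$-equilibrium. If $\bar\eta>\eta$, then $\{z^k\}$ has finite length, so the denoised images $\D(z^k)$ converge.
\end{theorem}

\begin{proof}
Write $u=x_{>1}$. We use the upper Lasry--Lions envelope \cite{LL} of $h$ in the first block,
\[
H(z,u)=\max_{\zeta}\Bigl\{h(\zeta,u)-\tfrac1{2\gamma}\|\zeta-z\|^2\Bigr\}\ \ge\ h(z,u).
\]
The maximand is strongly concave. Its maximiser $\zeta(z,u)$ is the fixed point of the $\gamma L_1$-contraction $\zeta\mapsto z+\gamma\nabla_1h(\zeta,u)$, and is therefore $K$-Lipschitz in $(z,u)$. By Danskin's theorem,
\[
\nabla_zH=(\zeta(z,u)-z)/\gamma,\qquad\nabla_uH=\nabla_uh(\zeta(z,u),u),
\]
so $\nabla H$ is $K$-Lipschitz. The function $E=H+g/\gamma+\theta$ is bounded below. Since $\zeta(z^0,u^0)=x_1^0$, we have $E(z^0,u^0)-\inf E\le E_0$.

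\emph{Tracking error.} Put
\[
\zeta^k=\zeta(z^k,u^k),\qquad e_k=\|x_1^k-\zeta^k\|,\qquad d^k=(d_z^k,d_u^k)=(z^{k+1}-z^k,\,u^{k+1}-u^k),
\]
and $d^{-1}=0$. Then $e_0=0$ and $\|x_1^{k+1}-\zeta^k\|\le\gamma L_1e_k$. Hence $e_{k+1}\le\gamma L_1e_k+K\|d^k\|$, and for every $N$,
\begin{equation}\label{eq:track}
\sum_{k\le N}e_k^2\le K\sum_{k<N}\|d^k\|^2 .
\end{equation}

\emph{Descent.} If $d_z^k\ne0$, then $d_z^k$ is opposite to $r^k$ and $\|r^k\|=\bar\eta+\frac\gamma\tau\|d_z^k\|$. In all cases, therefore,
\begin{equation}\label{eq:z}
\langle\zeta^k-\D(z^k),d_z^k\rangle+\eta\|d_z^k\|\le-\tfrac\gamma\tau\|d_z^k\|^2-(\bar\eta-\eta)\|d_z^k\|+e_k\|d_z^k\|.
\end{equation}
For $i\ge2$, let $d_i^k=x_i^{k+1}-x_i^k$. Comparing $x_i^{k+1}$ with $x_i^k$ in the proximal subproblem gives
\begin{equation}\label{eq:u}
\theta_i(x_i^{k+1})-\theta_i(x_i^k)+\langle G_i^k,d_i^k\rangle\le-\tfrac{1-\bar\alpha}{2\tau}\|d_i^k\|^2+\tfrac{\bar\alpha}{2\tau}\|d_i^{k-1}\|^2 .
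\end{equation}
The gradient $G_i^k$ is evaluated within distance $e_k+\|d^k\|+\|d^{k-1}\|$ of $(\zeta^k,u^k)$. Add the descent lemma for $H$, inequalities \eqref{eq:g} and \eqref{eq:z} divided by $\gamma$, and \eqref{eq:u} for all $i\ge2$. This yields
\begin{align*}
E(z^{k+1},u^{k+1})-E(z^k,u^k)\le{}&-\tfrac{1-\bar\alpha}{2\tau}\|d^k\|^2+\tfrac{\bar\alpha}{2\tau}\|d^{k-1}\|^2-\tfrac{\bar\eta-\eta}\gamma\|d_z^k\|\\
&+K\bigl(e_k^2+\|d^k\|^2+\|d^{k-1}\|^2\bigr).
\end{align*}
Sum over $k<N$ and use \eqref{eq:track}. For $\tau\le\tau_0:=\min\{1,(1-2\bar\alpha)/(4K)\}$, letting $N\to\infty$ gives
\begin{equation}\label{eq:sum}
\frac{1-2\bar\alpha}{4\tau}\sum_k\|d^k\|^2+\frac{\bar\eta-\eta}{\gamma}\sum_k\|d_z^k\|\le E_0 .
\end{equation}
This proves the last assertion.

\emph{Residuals.} Since $x_1^k-\gamma\nabla_1h(x^k)=z^k+x_1^k-x_1^{k+1}$,
\[
\res_1(x^k)\le\|r^k\|+(1+\ell)\|x_1^{k+1}-x_1^k\|\le\bar\eta+\tfrac\gamma\tau\|d_z^k\|+2(1+\ell)e_k .
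\]
Optimality in the proximal subproblem gives $(\hat x_i^k-x_i^{k+1})/\tau-G_i^k\in\partial\theta_i(x_i^{k+1})$. Hence
\[
\res_2(x^{k+1})\le Ke_k+\tfrac K\tau\bigl(\|d^k\|+\|d^{k-1}\|\bigr).
\]
Now \eqref{eq:rate} follows from \eqref{eq:track} and \eqref{eq:sum}.
\end{proof}

\begin{remark}
The proof needs neither bounded iterates nor the Kurdyka--\L{}ojasiewicz property. Several denoisers with a common step size can be treated as one block, provided $\gamma L_1<1$ holds for the merged block.
\end{remark}

\section{Hardness Results}\label{sec:hard}

We now show that the threshold in Theorem~\ref{thm:upper} cannot be lowered. In the hard problems, the denoised block is coupled to the others through a quadratic term with parameter $\beta$, as in \eqref{eq:dict}. Throughout this section, $\D$ is any $\ell$-Lipschitz map, and $\gamma,\beta>0$ and $\epsilon\ge0$ satisfy
\begin{equation}\label{eq:range}
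\nu:=1-\gamma\beta>0,\qquad q:=\ell\nu<1,\qquad\epsilon<\frac{1-q}{1+q}\,\eta(\D).
\end{equation}
For any $\gamma>0$ and any $\epsilon<\eta(\D)$, these conditions hold when $\beta$ is slightly smaller than $1/\gamma$.

\begin{theorem}\label{thm:query}
Assume \eqref{eq:range}. There are constants $L,L_1,\Delta,\delta>0$, depending only on $\D,\gamma,\beta,\epsilon$, such that for every $N\ge4$ there is a family of problems with $p=2$, $\theta_2=0$ and $x_2\in\R^{16N+3}$ with the following properties.
\begin{enumerate}
\item[(i)] Each problem satisfies Assumption~\ref{as:prob}, $\nabla_1h(0)=0$ and $h(0)-\inf h\le\Delta$. It has an exact equilibrium of norm at most $\Delta$.
\item[(ii)] Suppose that a randomised algorithm, with full knowledge of $\D$, returns an $(\epsilon,\delta)$-equilibrium of each problem with probability at least $1/2$. Then its worst-case number of evaluations of $(h,\nabla h)$ is at least $2^{N-3}$.
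\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ppad}
Assume \eqref{eq:range}, with $\gamma$ and $\beta$ rational. Computing an $(\epsilon,\delta)$-equilibrium is PPAD-hard for problems with the following properties.
\begin{enumerate}
\item[(i)] The coupling $h$ is a quadratic polynomial with $\nabla^2_{11}h=\beta\,\mathrm{Id}$. The functions $\theta_i$ are the indicators of one box and of standard simplices.
\item[(ii)] The coefficients of $h$, the size of the box and $1/\delta$ are bounded by a polynomial in the number of variables.
\item[(iii)] Assumption~\ref{as:prob} holds, and an exact equilibrium exists.
\end{enumerate}
\end{theorem}

Both proofs start from the PPAD-complete problem \textsc{End-of-Line} \cite{Papadimitriou,DGP}. An instance consists of maps $\sS,\sP:\{0,1\}^N\to\{0,1\}^N$ with $\sP(0)=0\ne\sS(0)$, given by circuits or oracles. A \emph{solution} is a label $\sa$ with $\sP(\sS(\sa))\ne\sa$, or a label $\sa\ne0$ with $\sS(\sP(\sa))\ne\sa$.

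We use the step function $\sigma$ that equals $0$ on $(-\infty,0]$, $3a^2-2a^3$ for $a\in[0,1]$, and $1$ on $[1,\infty)$. Its derivative is Lipschitz and lies in $[0,3/2]$. We also use the bump $\varphi(a)=(1-64a)_+^2$.

\subsection{Tracks}
The second block will be $y=(s,v)$, where $s\in\R$ and $v=(w,u)\in\R^2\times\R^m$. The vector $w$ is a clock. For $w\ne0$ we write $w=(1+\varrho)(\cos t,\sin t)$, with $t$ read modulo $2\pi$. One turn of the clock carries $u$ from a label to its successor.

\begin{definition}\label{def:strands}
A \emph{strand system of size $R\ge5$} for $(\sS,\sP)$ consists of $C^{1,1}$ curves $\xi^-_\sa:[-1,3]\to\R^m$ and $\xi^+_\sa:[2,2\pi]\to\R^m$, one pair for each label $\sa$. With $u_0=\xi_0^-(0)$, we require the following.
\begin{enumerate}
\item[(S1)] Every strand satisfies $\|\xi-u_0\|\le R-3$ and $\|\dot\xi\|\le R-3$.
\item[(S2)] Strands with the same sign and different labels are at distance at least $1/2$ at every time.
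\item[(S3)] The strand $\xi_\sa^-$ moves only during $[1,2]$, the strand $\xi_\sa^+$ moves only during $[3,4]$, and $\xi_\sa^-(2)=\xi_\sa^+(2)$.
\item[(S4)] If $\sbb=\sS(\sa)$ and $\sa=\sP(\sbb)$, then $\xi_\sa^+(2\pi)=\xi_\sbb^-(0)$, and we call the two strands \emph{matched}. Otherwise these two points are at distance at least $1/2$.
\end{enumerate}
\end{definition}

The strand $\xi_0^-$ is unmatched, and it is the known start of the line. The label of every other unmatched strand is a solution. We call $v$ an \emph{exit} if $w\neq0$, $t\in[-1,0]$ and $\|u-\xi(t)\|<1/8$ for an unmatched strand $\xi$ other than $\xi_0^-$.

Put $\omega^-(t)=\sigma(t+1)\sigma(3-t)$ for $t\in[-1,2\pi-1]$, and $\omega^+=1-\omega^-$. Each weight is supported in the domain of the strands of its sign. Define the \emph{track}
\begin{equation}\label{eq:rho}
\rho(v)=\sum_{\pm}\omega^\pm(t)\sum_\sa\varphi\bigl(\varrho^2+\|u-\xi_\sa^\pm(t)\|^2\bigr),
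\end{equation}
which vanishes for $|\varrho|\ge1/8$. Finally, let
\[
v_0=((1,0),u_0),\qquad d=\|v-v_0\|,\qquad U=\{|t|<1,\ |\varrho|<\tfrac14,\ \|u-u_0\|<\tfrac14\}.
\]
The set $U$ contains the ball $\{d<1/8\}$.

\begin{lemma}\label{lem:local}
The function $\rho$ is $C^1$, takes values in $[0,1]$, and vanishes for $d\ge R$. On $U$,
\begin{equation}\label{eq:start}
\rho=\sigma(t+1)\,\varphi(\varrho^2+\|u-u_0\|^2).
\end{equation}
If $v\notin U$ is not an exit and $\rho(v)>0$, then near $v$
\begin{equation}\label{eq:tube}
\rho=\varphi(\varrho^2+\|u-\xi(t)\|^2),
\end{equation}
where $\xi$ is a strand or the concatenation of two strands.
\end{lemma}

\begin{proof}
By (S2), each inner sum in \eqref{eq:rho} has locally at most one non-zero term. Together with (S1), this gives the first sentence.

For $t$ outside $[2,3]\cup[-1,0]$ only one weight is non-zero, which gives \eqref{eq:tube}. For $t\in[2,3]$ the two families coincide by (S3), and the weights add up to one.

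For $t\in[-1,0]$ all strands are stationary, and any two of them are matched or at distance at least $1/2$. Near a matched pair the weights again add up to one. A point with $\rho>0$ near an unmatched strand is an exit, unless the strand is $\xi_0^-$, in which case the point lies in $U$. On $U$ only $\xi_0^-\equiv u_0$ contributes, which gives \eqref{eq:start}.
\end{proof}

At a point with $\rho>0$ that is not an exit, define the \emph{forward direction}
\[
X=\bigl((-w_2,w_1),\ \dot\xi(t)\bigr),
\]
where $\xi\equiv u_0$ on $U$. We write $Xf$ for the derivative of $f$ along $X$, with $s$ fixed. Then $\|X\|\le R$, $Xt=1$ and $X\varrho=0$. Moreover,
\begin{equation}\label{eq:Xrho}
X\rho\ge0,\qquad\text{and }X\rho=0\text{ unless }v\in U\text{ and }t<0 .
\end{equation}

\subsection{A Landscape with a Valley and a Ridge}
Define three non-negative profiles
\[
A(s)=45\,\sigma(s-2),\qquad B(s)=\sigma(1-s),\qquad C(s)=12\,\sigma\bigl(\tfrac{s+1}4\bigr)\,\sigma(8-3s).
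\]
Thus $A=0$ for $s\le2$, $B=0$ exactly for $s\ge1$, and $C=0$ for $s\ge8/3$. They satisfy
\begin{equation}\label{eq:profiles}
A'(s)>s\ \text{ on }[\tfrac73,\tfrac83],\qquad A'(s)+C'(s)>s\ \text{ on }(-\infty,\tfrac83].
\end{equation}
Indeed, $A'\ge0$ everywhere. Moreover, $C'\ge0$ for $s<0$, and $C'\ge5/2$ on $[0,7/3]$. On $[7/3,8/3]$ we have $A'\ge60$ and $C'\ge-54$.

The landscape is
\begin{equation}\label{eq:Phi}
\Phi(s,v)=\tfrac12s^2+\tfrac12(d-R)_+^2+B(s)\bigl(1-e^{-d^2/R^2}\bigr)-A(s)\rho(v)-C(s)\varphi(d^2).
\end{equation}
The first three terms funnel every point towards $(0,v_0)$. The fourth creates a flat valley along the track, separated from the funnel by a flat ridge. The fifth drains the bottom of the funnel into the start of the valley. The next lemma shows that almost-critical points lie only on the valley, on the ridge, or at exits.

\begin{lemma}\label{lem:landscape}
There is an absolute constant $\delta_0>0$ such that the following holds for every strand system. If $v$ is not an exit and $\|\nabla\Phi(s,v)\|\le\delta_0/R^2$, then $\rho(v)>0$ and either
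\[
\text{\rm(valley)}\quad s>\tfrac83\ \text{ and }\ X\Phi\le0,\qquad\text{or}\qquad\text{\rm(ridge)}\quad s<\tfrac73\ \text{ and }\ X\Phi\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\nabla_v\Phi=\lambda(v-v_0)-A(s)\nabla\rho$, where
\[
\lambda=(1-R/d)_++2B(s)R^{-2}e^{-d^2/R^2}-2C(s)\varphi'(d^2)
\]
is a sum of three non-negative terms.

\emph{Step 1: the two parts of $\nabla_v\Phi$ do not cancel.} Write $\Gamma=\|\nabla_v\Phi\|$. We claim that
\begin{equation}\label{eq:nocancel}
\lambda d\le5\Gamma,\qquad A(s)\|\nabla\rho\|\le6\Gamma .
\end{equation}
This is clear if one of the two parts vanishes. Otherwise $s>2$ and $d<R$, so $\lambda>0$ forces $d<1/8$, and \eqref{eq:start} applies. The angular, radial and $u$-components of $\nabla_v\Phi$ are then
\[
\lambda\sin t-\lambda_1,\qquad(\lambda+\lambda_2)\varrho+\lambda(1-\cos t),\qquad(\lambda+\lambda_2)(u-u_0),
\]
where $\lambda_1,\lambda_2\ge0$, and $\lambda_1=0$ for $t\ge0$.

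The first component gives $\lambda(1-\cos t)\le\lambda|\sin t|\le\Gamma$. The other two then give $\lambda|\varrho|\le2\Gamma$ and $\lambda\|u-u_0\|\le\Gamma$. The corresponding components of $v-v_0$ are $\sin t$, $\varrho+1-\cos t$ and $u-u_0$. Hence $\lambda d\le5\Gamma$, and the second inequality follows by the triangle inequality.

\emph{Step 2: location of almost-critical points.} Consider any sequence of strand systems and non-exit points with $R^2\|\nabla\Phi\|\to0$. By \eqref{eq:nocancel}, $(d-R)_+\to0$, so $d/R$ is bounded. Using \eqref{eq:nocancel} again,
\begin{equation}\label{eq:lim1}
B(s)\,d\to0,\qquad C(s)\varphi'(d^2)\,d\to0,\qquad A(s)\nabla\rho\to0 .
\end{equation}
In addition,
\begin{equation}\label{eq:lim2}
\partial_s\Phi=s+B'(s)\bigl(1-e^{-d^2/R^2}\bigr)-A'(s)\rho-C'(s)\varphi(d^2)\to0,
\end{equation}
so $s$ is bounded. Pass to a subsequence with $s\to s_*$, $d\to d_*\in[0,\infty]$ and $\rho\to\rho_*$.

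If $d_*=0$, then $\rho_*=1$ by \eqref{eq:start}. Now \eqref{eq:lim2} gives $s_*=A'(s_*)+C'(s_*)$, so $s_*>8/3$ by \eqref{eq:profiles}.

If $d_*>0$, then $B(s_*)=0$, so $s_*\ge1$ and $B'(s_*)=0$. Also, either $d_*\ge1/8$ or $C(s_*)=0$. In the latter case $C'(s_*)=0$, because $C\ge0$. In both cases \eqref{eq:lim2} becomes
\[
s_*=A'(s_*)\rho_* .
\]
Therefore $\rho_*>0$ and $2<s_*<3$. Hence $A(s_*)>0$, and $\nabla\rho\to0$ by \eqref{eq:lim1}.

We now use the local forms \eqref{eq:start} and \eqref{eq:tube}. Since $\rho_*>0$, the radial and $u$-components of $\nabla\rho$ force $\varrho\to0$ and $u-\xi(t)\to0$. For points in $U$, the angular component forces $\sigma'(t+1)\to0$, and hence $\sigma(t+1)\to1$. Thus $\rho_*=1$ and $s_*=A'(s_*)$. By \eqref{eq:profiles}, $s_*\notin[7/3,8/3]$. Finally, only finitely many of the points can lie in $U\cap\{t<0\}$, since on that set $\rho\to1$ implies $d\to0$.

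Arguing by contradiction, we obtain an absolute $\delta_0>0$ with the following property. Every point as in the lemma has $\rho>0$, and either $s>8/3$, or $2<s<7/3$ and $v\notin U\cap\{t<0\}$.

\emph{Step 3: signs.} Since $\rho>0$, we have $d<R$. If $s>8/3$, then $\lambda=0$, and $X\Phi=-A(s)X\rho\le0$ by \eqref{eq:Xrho}. In the other case $X\rho=0$, so $X\Phi=\lambda\langle v-v_0,X\rangle$. If $\lambda>0$, then $d<1/8$, so $v\in U$ and $t\ge0$. There $\langle v-v_0,X\rangle=\|w\|\sin t\ge0$.
\end{proof}

\subsection{Coupling the Landscape to the Denoiser}
To remove all equilibria other than the exits, the denoiser must push forwards on the valley and backwards on the ridge. We arrange this by running one loop in two opposite directions.

\begin{proposition}\label{prop:core}
Assume \eqref{eq:range}. There are $\mu>0$, a positive integer $\Lambda_0$, and bounded maps $Y$ and $Q$ of $(s,w)$, with values in $\R^n$ and $\R$ and with bounded Lipschitz derivatives. They depend only on $\D$, $\nu$ and $\epsilon$, and have the following property. For any strand system of size $R$, put
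\begin{equation}\label{eq:G}
G(x,y)=\Lambda_0R^2\,\Phi(y)+Q(y)-\langle x,Y(y)\rangle .
\end{equation}
If $\|x-\D(\nu x+Y(y))\|\le\epsilon$ and $\|\nabla_yG(x,y)\|<\mu/R$, then $v$ is an exit.
\end{proposition}

\begin{proof}
\emph{The loop.} Let $\widetilde\D(z)$ be the fixed point of the $q$-contraction $x\mapsto\D(\nu x+z)$. The map $\widetilde\D$ is Lipschitz, and the first hypothesis implies
\begin{equation}\label{eq:eps1}
\|x-\widetilde\D(Y(y))\|\le\epsilon_1:=\epsilon/(1-q).
\end{equation}
By \eqref{eq:range}, some closed Lipschitz curve $c_0$ satisfies
\[
\oint\langle\D(c_0),dc_0\rangle>(1+q)\,\epsilon_1\len(c_0).
\]
Put $c=c_0-\nu\D(c_0)$. Then $\widetilde\D(c)=\D(c_0)$ and $\len(c)\le(1+q)\len(c_0)$. Since $\oint\langle\D(c_0),d\D(c_0)\rangle=0$, we obtain
\[
\oint\langle\widetilde\D(c),dc\rangle>\epsilon_1\len(c).
\]
This strict inequality survives approximation in $W^{1,1}$. We may therefore take $c$ to be a $2\pi$-periodic trigonometric polynomial with rational coefficients.

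The continuous function $\langle\widetilde\D(c),\dot c\rangle-\epsilon_1\|\dot c\|$ has a positive mean, which we call $2\mu$. Approximating its mean-zero part uniformly, we find a trigonometric polynomial $\Psi$ with rational coefficients such that
\begin{equation}\label{eq:motor}
\dot\Psi(t)-\langle\widetilde\D(c(t)),\dot c(t)\rangle+\epsilon_1\|\dot c(t)\|\le-\mu\qquad\text{for all }t.
\end{equation}

\emph{The coupling.} Let $\chi(w)=\sigma(2-4|\varrho|)$, and define
\[
(Y,Q)=\chi(w)\Bigl[\sigma(3s-7)\,\bigl(c(t),\Psi(t)\bigr)+\bigl(1-\sigma(3s-7)\bigr)\bigl(c(-t),\Psi(-t)\bigr)\Bigr],
\]
with value zero at $w=0$. By \eqref{eq:eps1}, $\|x\|$ is bounded. Hence $\|\nabla_y(Q-\langle x,Y\rangle)\|\le K_1$ for a constant $K_1$ that depends only on $\D,\nu,\epsilon$. Choose $\Lambda_0\ge(K_1+\mu)/\delta_0$. The second hypothesis then gives $\|\nabla\Phi\|\le\delta_0/R^2$.

Suppose that $v$ is not an exit, and apply Lemma~\ref{lem:landscape}. Since $\rho(v)>0$, we have $\chi=1$ near $w$. On the valley, $(Y,Q)=(c(t),\Psi(t))$. By \eqref{eq:eps1} and \eqref{eq:motor},
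\[
XG\le\dot\Psi(t)-\langle x,\dot c(t)\rangle\le-\mu .
\]
On the ridge, $(Y,Q)=(c(-t),\Psi(-t))$, and in the same way
\[
-XG\le\dot\Psi(-t)-\langle x,\dot c(-t)\rangle\le-\mu .
\]
Since $\|X\|\le R$, both cases contradict $\|\nabla_yG\|<\mu/R$.
\end{proof}

\subsection{The Query Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
\emph{Strands.} The greedy Gilbert--Varshamov construction gives $2^N$ binary words of length $8N$, including the zero word, with pairwise Hamming distance at least $2N$. Indeed, a Hamming ball of radius $2N$ contains at most $2^{6.5N}$ words. Divide these words by $\sqrt{8N}$ and call them $e_\sa$, with $e_0=0$. Then $\|e_\sa\|\le1$, and $\frac12\le\|e_\sa-e_\sbb\|\le1$ for $\sa\ne\sbb$. For $u=(u^1,u^2)\in\R^{16N}$ define
\begin{align*}
\xi_\sa^+(t)&=\bigl(e_\sa,\ e_\sa+\sigma(t-3)(e_{\sS(\sa)}-e_\sa)\bigr),\\
\xi_\sbb^-(t)&=\bigl(e_{\sP(\sbb)}+\sigma(t-1)(e_\sbb-e_{\sP(\sbb)}),\ e_\sbb\bigr).
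\end{align*}
This is a strand system of size $R=5$, with $u_0=0$.

The first two derivatives of the strands are bounded by absolute constants, and locally at most two terms of \eqref{eq:rho} are non-zero. Hence the Lipschitz constant of $\nabla\Phi$, the value $\Phi(0)$ and $\sup_y\|\nabla\Phi(y)-y\|$ are bounded by absolute constants. Also $\Phi\ge-57$.

\emph{The problem.} Write $x=x_1$ and $y=x_2$, and let $\bar Y=\sup\|Y\|$. Define
\[
\gamma h(x,y)=\tfrac{\gamma\beta}2\|x\|^2+25\Lambda_0\Phi(y)+Q(y)-\sigma\bigl(2-\|x\|/R_0\bigr)\langle x,Y(y)\rangle .
\]
The cutoff in the last term makes $\nabla h$ globally Lipschitz. The $x$-gradient of that term has norm at most $4\bar Y$, and its Lipschitz constant in $x$ is $O(\bar Y/R_0)$. Choose $R_0$ so large that $\gamma L_1<1$ and
\[
R_0>\frac{\epsilon+\|\D(0)\|+4\ell\bar Y}{1-q}.
\]
Then Assumption~\ref{as:prob} holds, and $L$ and $h(0)-\inf h$ are bounded independently of $N$. Since $Y(0)=0$, we have $\nabla_1h(0)=0$.

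If $\res_1\le\epsilon$, then $\|x\|\le\epsilon+\|\D(0)\|+4\ell\bar Y+q\|x\|$, so $\|x\|<R_0$. In that region
\[
x-\gamma\nabla_1h=\nu x+Y(y),\qquad\gamma\nabla_2h=\nabla_yG .
\]
Take $\delta=\mu/(10\gamma)$. By Proposition~\ref{prop:core}, the $v$-component of every $(\epsilon,\delta)$-equilibrium is an exit.

For existence, consider the continuous map
\[
y\mapsto y-(25\Lambda_0)^{-1}\nabla_yG(x,y)\big|_{x=\widetilde\D(Y(y))}.
\]
Its range is bounded independently of $N$, so Brouwer's theorem gives a fixed point $y$. Since $\|\widetilde\D(Y(y))\|<R_0$, the pair $(\widetilde\D(Y(y)),y)$ is an exact equilibrium. This proves (i).

\emph{Counting evaluations.} Near a given point, $h$ depends on the instance only through $\sS(\sa)$ and $\sP(\sbb)$, where $e_\sa$ and $e_\sbb$ are the codewords nearest to $u^1$ and $u^2$. Thus one evaluation can be simulated by two queries to $(\sS,\sP)$.

Let $\sS$ and $\sP$ describe a uniformly random path that starts at $0$ and visits all $M=2^N$ labels. Its last label is fixed by $\sS$. This label is the only solution, and at an exit it is the label of the codeword nearest to $u^1$.

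Suppose that $j$ queries have been made, and that none of them applied $\sS$ to the last label. The known edges split the labels into at least $M-j$ segments. Given the answers, all orders of the segments that begin with the segment of $0$ are equally likely. Hence any given label is last with conditional probability at most $1/(M-j-1)$.

An algorithm with $T$ evaluations makes at most $2T$ queries and one final guess. It therefore succeeds with probability at most $(2T+1)/(M-2T-1)$. For $T<M/8$ this is less than $1/2$, which proves (ii).
\end{proof}

\subsection{Quadratic Couplings}
For Theorem~\ref{thm:ppad} we need two further devices. The first lets the strands evaluate the circuits gate by gate, in the manner of reversible computation and clock constructions \cite{Bennett,Kitaev}. The track then becomes a function of sums of local terms. The second replaces a smooth function of a few variables by a quadratic function on a simplex. It rests on the following lemma.

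\begin{lemma}\label{lem:gadget}
Let $\mathcal B\subset\R^k$ be a box, and let $z\in\mathcal B$ be at distance at least $1$ from its boundary. Suppose that $\nabla f$ is $K$-Lipschitz and bounded by $K$ on $\mathcal B$, and let $M>K\ge1$. Let $\{z_j\}\subset\mathcal B$ be a finite $M^{-2}$-net, and put $J(\zeta)=M\|z-\zeta\|^2+f(\zeta)$. If a probability vector $\lambda$ is supported on indices with $J(z_j)\le\min_lJ(z_l)+3M^{-3}$, then
\[
\|z_j-z\|\le\frac{4K}M\ \text{ whenever }\lambda_j>0,\qquad\Bigl\|2M\Bigl(z-\sum_j\lambda_jz_j\Bigr)-\nabla f(z)\Bigr\|\le\frac{7K^2}M .
\]
\end{lemma}

\begin{proof}
The function $J$ is $M$-strongly convex and has a $3M$-Lipschitz gradient. Its minimiser $\zeta_*$ on $\mathcal B$ satisfies $J(\zeta_*)\le J(z)$, so $\|\zeta_*-z\|\le K/M<1$. Hence $\zeta_*$ is interior, and $2M(z-\zeta_*)=\nabla f(\zeta_*)$.

Some point of the net has value at most $J(\zeta_*)+\frac32M^{-3}$. Strong convexity then gives $\|z_j-\zeta_*\|\le3M^{-2}$ on the support of $\lambda$. Both estimates follow by the triangle inequality.
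\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppad}]
Let $\sS$ and $\sP$ be circuits with gates of fan-in at most two. We write $\mathrm{poly}$ for bounds that are polynomial in their size and independent of the parameter $M$ chosen below. Fix $\epsilon'>\epsilon$ that still satisfies \eqref{eq:range}, and apply Proposition~\ref{prop:core} with $\epsilon'$. The rational coefficients of $c$ and $\Psi$, and the integer $\Lambda_0$, are constants of the reduction. The reduction never evaluates $\D$.

\emph{Step 1: strands that compute.} Let $u\in\R^m$ consist of two registers $u^1,u^2\in\R^N$ and one coordinate for each gate of $\sS$ and of $\sP$. Let $\mathrm{st}(\sa,\sbb)\in\{0,1\}^m$ list $\sa$, $\sbb$, the gate values of $\sS$ on $\sa$, and the gate values of $\sP$ on $\sbb$.

The strand $\xi_\sa^+$ goes from $(\sa,\sa,0)$ to $\mathrm{st}(\sa,\sS(\sa))$ and keeps $u^1$ fixed. It sets one coordinate at a time: first the gates of $\sS$ in topological order, then $u^2$, and then the gates of $\sP$. To be precise, divide $[3,4]$ into equal slots, one for each coordinate $j$ outside $u^1$. Let $\sigma_j(t)$ be $\sigma$ rescaled to that slot, and put
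\begin{equation}\label{eq:gate}
\xi_j(t)=(1-\sigma_j(t))\,o_j+\sigma_j(t)\,f_j\bigl(\xi_k(t),\xi_l(t)\bigr).
\end{equation}
Here the initial value $o_j$ is $0$ or a coordinate of $u^1$, and $f_j$ is the multilinear extension of a Boolean function. The coordinates $k$ and $l$ belong to $u^1$ or have earlier slots.

Symmetrically, as $t$ decreases from $2$ to $1$, the strand $\xi_\sbb^-$ goes from $(\sbb,\sbb,0)$ to $\mathrm{st}(\sP(\sbb),\sbb)$ and keeps $u^2$ fixed. These curves form a strand system of size $R=2m+5$. At an exit, rounding $u^1$ or $u^2$ gives a solution.

\emph{Step 2: a local formula for the track.} Let $\operatorname{rd}(a)=\sigma(3a-1)$. Let $\hat\xi_j(t,u)$ be the right-hand side of \eqref{eq:gate}, with every coordinate in it replaced by $\operatorname{rd}$ of the corresponding coordinate of $u$. Put
\[
\Pi^+(t,u)=\sum_{j\text{ in }u^1}\bigl[(1-\operatorname{rd}(u_j))u_j^2+\operatorname{rd}(u_j)(1-u_j)^2\bigr]+\sum_{\text{other }j}\bigl(u_j-\hat\xi_j(t,u)\bigr)^2 .
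\]
Each bracket is at least $\operatorname{dist}(u_j,\{0,1\})^2$, with equality when this distance is at most $1/3$.

Suppose that $\Pi^+<1/64$, and let $\sa$ be the rounding of $u^1$. We show by induction over the slots that $\hat\xi_j$ equals the $j$th coordinate of $\xi_\sa^+(t)$. If $\sigma_j(t)=0$, this is immediate. If $\sigma_j(t)>0$, then the earlier slots are complete. Hence $u_k$ and $u_l$ lie within $1/8$ of the correct Boolean values, and $\operatorname{rd}$ returns these values exactly. It follows that $\Pi^+=\|u-\xi_\sa^+(t)\|^2$.

The same equality holds, for the same reason, whenever $\|u-\xi_\sa^+(t)\|<1/8$. Therefore
\[
\sum_\sa\varphi\bigl(\varrho^2+\|u-\xi^+_\sa(t)\|^2\bigr)=\varphi(\varrho^2+\Pi^+).
\]
We define $\Pi^-$ symmetrically.

Regard each $\sigma_j$ as a function of $w$. Extend it in a $C^{1,1}$ way over the angles at which the weight of its family vanishes, and multiply it by $\chi(w)$. This does not change $\rho$. We can now write
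\begin{gather*}
G(x,y)=\phi(T(y))-\langle x,Y(T(y))\rangle,\\
T(y)=\bigl(s,\ w,\ \Pi^+,\ \Pi^-,\ \|u-u_0\|^2\bigr)=\sum_{i=1}^{\mathrm{poly}}T_i(y^{(i)})\in\R^6,
\end{gather*}
where each $y^{(i)}$ consists of at most six coordinates of $y$, and $Y$ reads the first three coordinates of $T$. The function $\phi$ is given by \eqref{eq:Phi} and \eqref{eq:G}, with a factor $\chi(w)$ inserted in the track term. On the boxes used below, the maps $\phi$, $Y$ and $T_i$ have values, derivatives and Lipschitz constants of derivatives bounded by $\mathrm{poly}$. They can be evaluated to inverse-polynomial accuracy in polynomial time.

Restrict $y$ to $\Omega=[-2R,2R]^{m+3}$. We claim that $\pm\partial_{y_j}G\ge0$ whenever $y_j=\pm2R$. At such a point $\partial_{y_j}Y=0$ and $\partial_{y_j}Q=0$. If $y_j=s$, then $\partial_s\Phi=s$. Otherwise $d\ge R$, so $\nabla\rho=0$ and $\nabla_v\Phi$ is a non-negative multiple of $v-v_0$, where $v_0\in[0,1]^{m+2}$. This proves the claim. Consequently, with $N_\Omega$ the normal cone,
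\begin{equation}\label{eq:normal}
\operatorname{dist}\bigl(0,\nabla_yG+N_\Omega(y)\bigr)=\|\nabla_yG\|\qquad\text{on }\Omega .
\end{equation}

\emph{Step 3: the quadratic coupling.} Let $M$ be a large integer. For each $i\ge1$, take the range of $y^{(i)}$ and enlarge it by $1$ on every side. In this box choose a rational grid $\{z^i_j\}$ that is an $M^{-2}$-net. Introduce a block $\lambda^i$ in the simplex indexed by this grid, and put
\[
\widetilde T=\sum_{i\ge1}\sum_j\lambda_j^i\,T_i(z_j^i).
\]
In the same way, choose a grid $\{z_j^0\}$ in an enlargement of a box that contains all values of $T$ and $\widetilde T$, with a simplex block $\lambda^0$. All grids have dimension at most six, so their sizes are polynomial in $M$ and in the size of the circuits. Define
\[
\operatorname{pen}_i(z,\lambda)=M\Bigl(\|z\|^2-2\Bigl\langle z,\sum_j\lambda_jz^i_j\Bigr\rangle+\sum_j\lambda_j\|z^i_j\|^2\Bigr)
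\]
and
\[
\gamma h=\tfrac{\gamma\beta}2\|x\|^2+\sum_j\lambda_j^0\bigl[\phi(z_j^0)-\langle x,Y(z_j^0)\rangle\bigr]+\operatorname{pen}_0(\widetilde T,\lambda^0)+\sum_{i\ge1}\operatorname{pen}_i(y^{(i)},\lambda^i).
\]
Here and in $\widetilde T$, the tabulated values of $\phi$, $Y$ and $T_i$ are rounded to rationals within $M^{-6}$. The function $h$ is a quadratic polynomial in $x$, $y$ and the $\lambda^i$, and Assumption~\ref{as:prob} holds with $L_1=\beta$.

We have $x-\gamma\nabla_1h=\nu x+\widetilde Y$, where $\widetilde Y=\sum_j\lambda_j^0Y(z_j^0)$ is bounded. Since $q<1$, the PnP step maps a fixed ball into itself, and $\res_1\le\epsilon$ bounds $\|x\|$ by a constant. Brouwer's theorem, applied to this step together with a projected gradient step in the other blocks, gives an exact equilibrium.

\emph{Step 4: decoding.} Put $\delta=M^{-3}/\gamma$, and consider an $(\epsilon,\delta)$-equilibrium. In each simplex block, a coordinate in the support has a partial derivative of $\gamma h$ within $2M^{-3}$ of the smallest one. Moreover,
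\[
\partial_{\lambda_j}\operatorname{pen}_i=M\|z-z_j^i\|^2-M\|z\|^2,\qquad\nabla_z\operatorname{pen}_i=2M\Bigl(z-\sum_j\lambda_jz_j^i\Bigr).
\]
For large $M$, Lemma~\ref{lem:gadget} therefore applies to $\lambda^0$, with $z=\widetilde T$ and $f=f_0:=\phi-\langle x,Y\rangle$. The remaining slack $M^{-3}$ absorbs the rounding errors. Writing $\Xi=\nabla_z\operatorname{pen}_0(\widetilde T,\lambda^0)$, we obtain
\[
\|\Xi-\nabla f_0(\widetilde T)\|\le\mathrm{poly}/M,\qquad\|\widetilde Y-Y(\widetilde T)\|\le\mathrm{poly}/M .
\]
In particular, $\|\Xi\|\le\mathrm{poly}$.

The lemma now applies to each $\lambda^i$ with $i\ge1$, taking $z=y^{(i)}$ and $f=\langle\Xi,T_i\rangle$. Summing over $i$ gives
\[
\|\widetilde T-T(y)\|\le\mathrm{poly}/M,\qquad\bigl\|\gamma\nabla_yh-T'(y)^{\top}\Xi\bigr\|\le\mathrm{poly}/M .
\]
By the chain rule, $\|\gamma\nabla_yh-\nabla_yG(x,y)\|\le\mathrm{poly}/M$. Together with \eqref{eq:normal}, this yields
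\[
\|\nabla_yG(x,y)\|\le\mathrm{poly}/M,\qquad\|x-\D(\nu x+Y(y))\|\le\epsilon+\mathrm{poly}/M .
\]
Choose a polynomially bounded $M$ that makes the first bound smaller than $\mu/R$ and the second at most $\epsilon'$. By Proposition~\ref{prop:core}, $v$ is an exit, and rounding a register solves the \textsc{End-of-Line} instance.
\end{proof}

\begin{remark}
The lower bounds use $\D$ only through one loop. Any closed curve with positive circulation therefore certifies a worst-case accuracy barrier for a trained network. They also apply to every step size for which $q<1$. For a nonexpansive non-conservative denoiser, a barrier thus remains for all $\gamma\beta\in(0,1)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a Lipschitz denoiser that satisfies Assumption~\ref{as:den}, the best residual that efficient algorithms can guarantee on smooth non-convex block problems is its uniform distance from the gradient fields. A thresholded form of PnP-iBPLM attains this residual at a dimension-free rate. Every smaller residual needs exponentially many evaluations in the worst case, and is PPAD-hard already for quadratic couplings with polyhedral constraints. The gradient structure assumed in \cite{Huang} therefore cannot be replaced by nonexpansiveness or contractivity. In contrast, the contraction condition on the residual of a gradient-step denoiser is not needed to compute approximate equilibria with one denoised block.

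These statements have three limitations. First, they are worst-case results, and the hard problems are not instances of the dictionary model \eqref{eq:dict}. Second, the threshold is exact over the whole class $\gamma L_1<1$. For a fixed value of $\gamma\beta$, our upper and lower bounds differ by the factor $(1-q)/(1+q)$. Third, Theorem~\ref{thm:upper} needs a globally Lipschitz gradient, so it applies to \eqref{eq:dict} only after the bilinear term has been truncated outside a bounded set. It remains open which structured imaging models allow residuals below the threshold.

\end{document}
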